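\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eop{\hfill$\square$\medskip}

\title{Constrained Eigenvalue Density for Convex Polynomial Potentials: a Proof by One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Bouali's description of the limiting eigenvalue density of an invariant ensemble with convex polynomial potential, conditioned to have its spectrum in an interval $[\sigma,\tau]$, bounded or not. The density is written down from the minimum of a convex function of two variables. One inequality for monotone maps then shows both that it is the equilibrium density and that the eigenvalue distribution converges to it, for every $\beta>0$. We use no potential theory, singular integral equation, Fekete points or estimate of the partition function. One case of the original classification of the edges needs an extra hypothesis, which we supply.\\
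{\bf Math Subject classification:} 15B52, 60B20, 60B10.
\end{abstract}

\section{Introduction}
The invariant ensembles are the laws proportional to $\exp(-n\frac\beta2{\rm tr}\,Q(X))\,dX$ on real, complex or quaternionic Hermitian matrices of size $n$, with $\beta=1,2,4$ respectively. For $Q(x)=x^2$ the eigenvalues follow, when $n$ is large, Wigner's law $\frac1\pi\sqrt{2-x^2}\,dx$. Dean and Majumdar \cite{DM} computed what this law becomes when the spectrum is forced to stay between two barriers $\sigma<\tau$. Bouali \cite{B} treated every convex polynomial $Q$ of degree $2m\geq2$.

For such $Q$ we prove his result in the following form. The limiting density lives on an interval $[a,b]\subset[\sigma,\tau]$, where it equals
\begin{equation}\label{h}
h(x)=\frac1\pi\left(\alpha\sqrt{\frac{b-x}{x-a}}+\gamma\sqrt{\frac{x-a}{b-x}}+q(x)\sqrt{(x-a)(b-x)}\right).
\end{equation}
Here $q$ is a positive polynomial, the pair $(a,b)$ minimizes an explicit convex function, and $\alpha,\gamma\geq0$ are the Lagrange multipliers of the constraints $a\geq\sigma$ and $b\leq\tau$.

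The established route to this statement has three stages. First one proves that the equilibrium measure exists, is unique, and is characterized by its potential \cite{ST,De}. Next one finds its support and solves an integral equation there, by complex analysis \cite{ST,B} or by Chebyshev expansions \cite{GP,CFLV}. Finally one obtains convergence from the asymptotics of the partition function, together with Fekete points or large deviations \cite{De,J,BG,B}. Convexity is known to help. Popescu \cite{P} and Ledoux and Popescu \cite{LP} use monotone transport to bound from below the excess of energy over the minimizer, whose existence they take from potential theory. In \cite{P} this also gives the semicircle law, through Fekete points, tightness and Selberg's integral.

We replace the three stages by Lemma \ref{key}, which is checked directly on (\ref{h}) by squaring a Laurent series. Together with $\log u\leq u-1$ it shows that (\ref{h}) minimizes the energy. Together with $u+1/u\geq2$ and one integration by parts it gives the convergence, with an explicit bound. Only undergraduate analysis is used. Unlike the classical theory, the argument depends on the convexity of $Q$ throughout.

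Several ingredients are borrowed. The function we minimize is, up to sign and a constant, the functional of Mhaskar and Saff \cite{MS}, \cite[Chapter IV]{ST}, and an expression equivalent to (\ref{r}) is in \cite[Theorem 4.1]{GP}. Identity (\ref{loop}) and the integration by parts are forms of the loop equation \cite{J,BoG}; the boundary terms correspond to the pressure studied in \cite{CFLV}. The use of $\log u\leq u-1$ along a monotone map comes from \cite[Theorem 2]{LP}. Monotonicity of the repulsion between ordered particles is used in \cite{GLM} to get bounds of order $1/n$ for Dyson's dynamics with quadratic confinement. What we add is to prove the inequality first, for the explicit candidate and for all integrable monotone maps, and to apply it to step functions.

Section 2 deals with the equilibrium measure, Section 3 with the convergence, and Section 4 with the Gaussian case. The appendix contains two elementary facts on the endpoints.

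\section{Preliminary}
Throughout, $Q$ is a convex polynomial of degree $2m\geq2$, so that $Q'$ is strictly increasing, and $\Sigma=[\sigma,\tau]\cap\R$ with $-\infty\leq\sigma<\tau\leq+\infty$. The energy of a probability measure $\nu$ on $\Sigma$ is
$$E(\nu)=\iint\Big(\log\frac1{|x-y|}+\frac{Q(x)+Q(y)}2\Big)\nu(dx)\nu(dy).$$
Since $|x-y|^2\leq(1+x^2)(1+y^2)$, the integrand is bounded below, and $E(\nu)<\infty$ implies that $\nu$ has no atom and that $Q$ and $\log|x-y|$ are integrable. An {\it equilibrium measure} is a minimizer of $E$.

We write $f[x,y]=\frac{f(x)-f(y)}{x-y}$. For $a<b$ put
$$\ell=b-a,\qquad w(x)=(x-a)(b-x),\qquad \omega(dx)=\omega_{a,b}(dx)=\frac{dx}{\pi\sqrt{w(x)}}\quad\hbox{on }]a,b[,$$
$$\Phi(a,b)=\frac12\int Q\,d\omega-\log\ell,\qquad q(x)=\frac12\int Q'[x,t]\,\omega(dt).$$
The polynomial $q$ has degree $2m-2$ and is positive. As $\omega_{a,b}$ is the image of $\omega_{0,1}$ under $u\mapsto(1-u)a+ub$, we have
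\begin{equation}\label{ag}
\begin{aligned}
\alpha&:=\partial_a\Phi=\frac1\ell+\frac1{2\ell}\int(b-t)Q'(t)\,\omega(dt),\\
\gamma&:=-\partial_b\Phi=\frac1\ell-\frac1{2\ell}\int(t-a)Q'(t)\,\omega(dt),
\end{aligned}
\end{equation}
and $\alpha-\gamma=\frac12\int Q'd\omega$. The function $\Phi$ has a unique minimizer among the pairs $a<b$ in $\Sigma$, characterized by
\begin{equation}\label{kkt}
\alpha\geq0,\qquad\gamma\geq0,\qquad\alpha=0\ \hbox{ if }a>\sigma,\qquad\gamma=0\ \hbox{ if }b<\tau
\end{equation}
(Proposition \ref{app}). From now on $a=a(\sigma,\tau)$, $b=b(\sigma,\tau)$ is this pair, and $\mu=\mu^{\sigma,\tau}$ is the positive measure with density (\ref{h}) on $]a,b[$. The edge $a$ is {\it hard} if $\alpha>0$ and {\it soft} if $\alpha=0$, and likewise for $b$ and $\gamma$.

\medskip
{\bf A.} The first theorem gives the equilibrium measure; it is \cite[Theorem 2.4]{B}.

\begin{theorem}\label{t1}
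The measure $\mu$ is the unique equilibrium measure of $(Q,\Sigma)$. Its support is $[a,b]$, and its density has one of the following forms.
\begin{description}
\item[(1)] Two soft edges: $h(x)=\frac1\pi q(x)\sqrt{(x-a)(b-x)}$.
\item[(2)] Hard edge $a=\sigma$, soft edge $b$: $h(x)=\frac1\pi p(x)\sqrt{\frac{b-x}{x-a}}$, where
$$p(x)=\frac1{2\pi}\int_a^bQ'[x,t]\sqrt{\frac{t-a}{b-t}}\,dt+\frac12Q'(x).$$
\item[(3)] Soft edge $a$, hard edge $b=\tau$: $h(x)=\frac1\pi s(x)\sqrt{\frac{x-a}{b-x}}$, where
$$s(x)=\frac1{2\pi}\int_a^bQ'[x,t]\sqrt{\frac{b-t}{t-a}}\,dt-\frac12Q'(x).$$
\item[(4)] Two hard edges $a=\sigma$, $b=\tau$: $h(x)=\frac1\pi r(x)/\sqrt{(x-a)(b-x)}$, where
$$r(x)=\frac1{2\pi}\int_a^bQ'[x,t]\sqrt{(t-a)(b-t)}\,dt+\frac12\Big(\frac{a+b}2-x\Big)Q'(x)+1.$$
\end{description}
The polynomials $q,p,s,r$ have degrees $2m-2$, $2m-1$, $2m-1$, $2m$.
\end{theorem}

{\bf B.} The second theorem decides between the four cases; it is \cite[Theorem 2.5]{B}, corrected as explained in Remark \ref{rem}. Let $a_0,b_0,\mu_0$ be the endpoints and the measure for $\Sigma=\R$.

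\begin{theorem}\label{t2}\
\begin{description}
\item[(i)] If $\sigma\leq a_0$ and $\tau\geq b_0$, then $\mu=\mu_0$ and case (1) holds.
\item[(ii)] If $\sigma>a_0$ and $\tau\geq b(\sigma,\infty)$, then $\mu=\mu^{\sigma,\infty}$ and case (2) holds.
\item[(iii)] If $\tau<b_0$ and $\sigma\leq a(-\infty,\tau)$, then $\mu=\mu^{-\infty,\tau}$ and case (3) holds.
\item[(iv)] Otherwise case (4) holds. This happens in particular if $\sigma>a_0$ and $\tau<b(\sigma,\infty)$.
\end{description}
\end{theorem}

Here is the inequality on which the paper rests.

\begin{lemma}\label{key}
The measure $\mu$ has mass one. For every nondecreasing $\mu$-integrable map $T:\,]a,b[\,\to\Sigma$,
\begin{equation}\label{ineq}
\iint T[x,y]\,\mu(dx)\mu(dy)\leq1+\int Q'(x)\big(T(x)-x\big)\,\mu(dx).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} By (\ref{h}), $\mu=r\,\omega$ with $r(x)=\alpha(b-x)+\gamma(x-a)+w(x)q(x)$. By (\ref{ag}),
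$$\alpha(b-x)+\gamma(x-a)=1+\frac12\int(a+b-x-t)Q'(t)\,\omega(dt).$$
Since $a+b-x-t=w[x,t]$, the product rule $(wQ')[x,t]=w(x)Q'[x,t]+w[x,t]Q'(t)$ gives
\begin{equation}\label{r}
r(x)=1+\frac12\int(wQ')[x,t]\,\omega(dt).
\end{equation}

{\it Step 1: an identity for polynomials.} For large real $z$ let
$$g(z)=\int\frac{\omega(dt)}{z-t}=\frac1{\sqrt{(z-a)(z-b)}},\qquad G(z)=\int\frac{\mu(dt)}{z-t}.$$
By (\ref{r}), $r=1+\frac12wQ'g+O(1/z)$. Multiplying by $g$ and using $wg^2=-1$, we get
$$rg+\tfrac12Q'=1/z+O(1/z^2).$$
Now $rg-G=\int r[z,t]\,\omega(dt)$ is a polynomial. So $rg+\frac12Q'-G$ is a polynomial which tends to $0$ at infinity, and therefore $G=rg+\frac12Q'$. In particular $\mu$ has mass one. Square $G-\frac12Q'=rg$ and take partial fractions, using $r(a)=\ell\alpha$ and $r(b)=\ell\gamma$:
$$G^2-Q'G=\frac{r^2}{(z-a)(z-b)}-\frac{Q'^2}4=\frac{\ell\gamma^2}{z-b}-\frac{\ell\alpha^2}{z-a}+\hbox{a polynomial}.$$
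We have $G(z)=\sum_{j\geq0}z^{-j-1}\int x^jd\mu$. Comparing the coefficients of $z^{-k-1}$ gives
\begin{equation}\label{loop}
\iint v[x,y]\,\mu(dx)\mu(dy)-\int Q'v\,d\mu=\ell\gamma^2v(b)-\ell\alpha^2v(a)
\end{equation}
for $v(x)=x^k$, hence for every polynomial $v$.

Let $T$ be a polynomial with $T([a,b])\subset\Sigma$, and take $v(x)=T(x)-x$. By (\ref{kkt}), either $\gamma=0$, or $b=\tau$ and then $v(b)\leq0$. In the same way $\alpha=0$ or $v(a)\geq0$. So the right side of (\ref{loop}) is at most $0$, which is (\ref{ineq}).

{\it Step 2: monotone maps.} For nondecreasing maps $T[x,y]\geq0$. Hence, by Fatou's lemma, (\ref{ineq}) passes to limits of such maps taken almost everywhere and in $L^1(\mu)$. A bounded $T$ extends to $[a,b]$ by its one-sided limits. Its Bernstein polynomials are nondecreasing on $[a,b]$, take values in $[T(a),T(b)]\subset\Sigma$, and converge to $T$ at its points of continuity. This settles the bounded case. A general $T$ is the dominated limit of its truncations at the levels $T(a+1/k)$ and $T(b-1/k)$. \eop

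\noindent{\bf Proof of Theorem \ref{t1}.} We have $E(\mu)<\infty$, because $h$ is in $L^{3/2}$ and has compact support. Let $\nu$ be a probability on $\Sigma$ with $E(\nu)<\infty$. Let $T=F_\nu^{-1}\circ F_\mu$, where $F_\mu$ is the distribution function of $\mu$ and $F_\nu^{-1}$ the quantile function of $\nu$. This map sends $\mu$ to $\nu$. It is strictly increasing since $\nu$ has no atom, and integrable since $Q\in L^1(\nu)$. By $\log u\leq u-1$ and Lemma \ref{key},
\begin{align*}
E(\nu)-E(\mu)&=\int\big(Q(T(x))-Q(x)\big)\mu(dx)-\iint\log T[x,y]\,\mu(dx)\mu(dy)\\
&\geq\int\Big(Q(T(x))-Q(x)-Q'(x)\big(T(x)-x\big)\Big)\mu(dx).
\end{align*}
As $Q$ is strictly convex, the last integral is positive unless $T(x)=x$ almost everywhere, that is, unless $\nu=\mu$. So $\mu$ is the unique minimizer.

It remains to rewrite (\ref{h}). Substitute $t-a=(x-a)-(x-t)$ in the definition of $p$, and $b-t=(b-x)+(x-t)$ in that of $s$. Since $\frac12\int Q'd\omega=\alpha-\gamma$, we find
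$$p(x)=(x-a)q(x)+\alpha-\gamma,\qquad s(x)=(b-x)q(x)+\gamma-\alpha.$$
Setting $\alpha=\gamma=0$, or $\gamma=0$, or $\alpha=0$ in (\ref{h}) now gives (1), (2) and (3). Formula (4) is (\ref{r}), expanded by $(wQ')[x,t]=w(t)Q'[x,t]+w[x,t]Q'(x)$. The degrees follow from that of $q$. \eop

\noindent{\bf Proof of Theorem \ref{t2}.} If the minimizing pair of a larger interval lies in $\Sigma$, it is also the minimizing pair of $\Sigma$. Conversely, removing the barrier on the side of a soft edge preserves (\ref{kkt}). Since $\alpha$, $\gamma$ and $h$ depend only on the pair, it follows that:
\begin{itemize}
\item $b$ is soft if and only if $\tau\geq b(\sigma,\infty)$, and then $\mu=\mu^{\sigma,\infty}$;
\item $a$ is soft if and only if $\sigma\leq a(-\infty,\tau)$, and then $\mu=\mu^{-\infty,\tau}$;
\item both are soft if and only if $\sigma\leq a_0$ and $\tau\geq b_0$, and then $\mu=\mu_0$.
\end{itemize}
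This proves (i), (ii) and (iii). If only $b$ is soft, then $\mu^{\sigma,\infty}=\mu\neq\mu_0$, so $\sigma>a_0$ and we are in (ii). Symmetrically, if only $a$ is soft we are in (iii). In all remaining situations both edges are thus hard. Finally, let $\sigma>a_0$ and $\tau<b(\sigma,\infty)$. Then $b$ is hard, and so is $a$, because $a(-\infty,\tau)\leq a_0<\sigma$ by Proposition \ref{app}. \eop

\begin{remark}\label{rem}{\rm
In the numbering of \cite[Theorem 2.5]{B}, our (i) covers (i), (ii.a) and (iii.a), our (ii) covers (ii.b) and (iii.c), and our (iv) contains (iii.d). Item (iii.b) there states the conclusion of our (iii) assuming only $\tau<b_0$ and $\sigma\leq a_0$. This is false in general, since the right barrier can push the eigenvalues onto the left one; see Section 4. By the proof above, our hypothesis is necessary and sufficient.}
\end{remark}

\section{Constrained eigenvalues density}
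Let $\beta>0$. Conditioned to lie in $\Sigma$, the ordered eigenvalues $\lambda_1<\dots<\lambda_n$ have the probability density
$$P(\lambda)=\frac1{Z_n}\exp\Big(-\frac{n\beta}2\sum_{i=1}^nQ(\lambda_i)\Big)\prod_{i<j}(\lambda_j-\lambda_i)^\beta .$$
We write $\E$ for the expectation under $P$, and $\nu_n^{\sigma,\tau}=\E\big(\frac1n\sum_i\delta_{\lambda_i}\big)$. The next statement contains \cite[Theorem 3.1]{B}.

\begin{theorem}\label{t3}
For every continuous $\varphi$ on $\Sigma$ with $|\varphi(x)|\leq C(1+x^{2m})$,
$$\lim_{n\to\infty}\E\,\Big|\frac1n\sum_{i=1}^n\varphi(\lambda_i)-\int\varphi\,d\mu\Big|=0.$$
In particular $\nu_n^{\sigma,\tau}$ converges to $\mu^{\sigma,\tau}$ for the tight topology.
\end{theorem}

For bounded $\Sigma$ this covers all continuous functions. For unbounded $\Sigma$ some growth condition is needed for the expectations to exist.

\subsection{Proof of Theorem \ref{t3}}
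Cut $]a,b[$ into consecutive intervals $I_1,\dots,I_n$ of $\mu$-measure $1/n$, and let $T$ be the random step function equal to $\lambda_i$ on $I_i$. It is nondecreasing and sends $\mu$ to $\frac1n\sum_i\delta_{\lambda_i}$. Put
$$c(t,x)=\big(Q'(t)-Q'(x)\big)(t-x),$$
which is positive for $t\neq x$.

\begin{proposition}\label{rate}
For all $n\geq1$ and $\beta>0$,
$$\E\int c\big(T(x),x\big)\,\mu(dx)\leq\frac1n\Big(1+\frac2\beta\Big).$$
\end{proposition}

\noindent{\bf Proof.} Let $\xi_i=n\int_{I_i}x\,\mu(dx)$, so that $\sigma<\xi_1<\dots<\xi_n<\tau$. For $i\neq j$ put
$$u_{ij}=\frac{\lambda_i-\lambda_j}{\xi_i-\xi_j}>0.$$

{\it Step 1.} By Jensen's inequality for $t\mapsto1/t$, the mean of $T[x,y]$ over $I_i\times I_j$ is at least $u_{ij}$. So Lemma \ref{key} gives, for every configuration,
\begin{equation}\label{one}
\frac1{n^2}\sum_{i\neq j}u_{ij}-\int Q'(x)\big(T(x)-x\big)\mu(dx)\leq1.
\end{equation}

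{\it Step 2.} Fix all the variables but $\lambda_i$, which then ranges over an interval. The function $(\lambda_i-\xi_i)P$ vanishes when $\lambda_i$ meets a neighbour or tends to infinity. It is nonpositive at a finite barrier $\lambda_i=\sigma$ and nonnegative at a finite barrier $\lambda_i=\tau$. Hence $\int\partial_i\big((\lambda_i-\xi_i)P\big)d\lambda\geq0$, that is,
$$\E\Big(1-\frac{n\beta}2Q'(\lambda_i)(\lambda_i-\xi_i)+\beta\sum_{j:\,j\neq i}\frac{\lambda_i-\xi_i}{\lambda_i-\lambda_j}\Big)\geq0.$$
Each term is integrable, because $|\lambda_i-\lambda_j|^{\beta-1}$ is locally integrable. Sum over $i$ and divide by $n^2\beta/2$. The terms $(i,j)$ and $(j,i)$ of the double sum add up to $1-1/u_{ij}$, and $\frac1n\sum_iQ'(\lambda_i)(\lambda_i-\xi_i)=\int Q'(T(x))(T(x)-x)\mu(dx)$. We obtain
\begin{equation}\label{two}
\E\Big(\frac1{n^2}\sum_{i\neq j}\frac1{u_{ij}}+\int Q'(T(x))\big(T(x)-x\big)\mu(dx)\Big)\leq1-\frac1n+\frac2{n\beta}.
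\end{equation}

{\it Step 3.} Add the expectation of (\ref{one}) to (\ref{two}). Since $u+1/u\geq2$, the double sums contribute at least $2-2/n$, and the bound follows. \eop

To prove the theorem, fix $\varepsilon>0$. On $\Sigma\times[a,b]$ the ratio $(|\varphi(t)-\varphi(x)|-\varepsilon)_+/c(t,x)$ vanishes near the diagonal and is continuous elsewhere. It stays bounded as $|t|\to\infty$, since $c(t,x)$ grows like $t^{2m}$ uniformly in $x$. It is therefore bounded by a constant $C_\varepsilon$, and
$$\E\,\Big|\frac1n\sum_{i=1}^n\varphi(\lambda_i)-\int\varphi\,d\mu\Big|\leq\E\int\big|\varphi(T(x))-\varphi(x)\big|\,\mu(dx)\leq\varepsilon+\frac{C_\varepsilon}n\Big(1+\frac2\beta\Big).$$
Let $n\to\infty$, and then $\varepsilon\to0$. \eop

\section{Examples}
Take $Q(x)=x^2$. Then $q=1$ and
$$\alpha=\frac1\ell-\frac\ell8+\frac{a+b}4,\qquad\gamma=\frac1\ell-\frac\ell8-\frac{a+b}4.$$
Solving (\ref{kkt}) gives the densities of \cite{DM,B}.

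{\it Two soft edges.} Here $b_0=-a_0=\sqrt2$ and $h(x)=\frac1\pi\sqrt{2-x^2}$.

{\it One hard edge.} For $\sigma>-\sqrt2$ and $\tau\geq b(\sigma,\infty)=\frac13\big(\sigma+2\sqrt{\sigma^2+6}\big)$,
$$h(x)=\frac1{2\pi}(2x+b-\sigma)\sqrt{\frac{b-x}{x-\sigma}}.$$
By reflection, $a(-\infty,\tau)=\frac13\big(\tau-2\sqrt{\tau^2+6}\big)$ for $\tau<\sqrt2$.

{\it Two hard edges.} Here $r(x)=1+\frac18(\tau-\sigma)^2+\frac12(\sigma+\tau)x-x^2$. For instance, if $\sigma=-\sqrt2$ and $\tau=0$, the pair $(\sigma,\tau)$ satisfies (\ref{kkt}) with $\alpha=\sqrt2/8$ and $\gamma=5\sqrt2/8$. Both edges are hard, although $\sigma\leq a_0$ and $\tau<b_0$. This is the counterexample announced in Remark \ref{rem}.

\appendix
\section{Appendix}
\begin{proposition}\label{app}\
\begin{description}
\item[(1)] Among the pairs $a<b$ in $\Sigma$, the function $\Phi$ has a unique minimizer, which is the only pair satisfying (\ref{kkt}).
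\item[(2)] For every $\tau$, $a(-\infty,\tau)\leq a_0$.
\end{description}
\end{proposition}

\noindent{\bf Proof.} (1) The expression
$$\Phi(a,b)=\frac12\int Q\big((1-u)a+ub\big)\,\omega_{0,1}(du)-\log(b-a)$$
shows that $\Phi$ is strictly convex. We have $Q(x)\geq\delta x^2-C$ for some $\delta>0$, and $\int x^2d\omega=\frac14(a+b)^2+\frac18(b-a)^2$. So $\Phi\to+\infty$ when $b-a\to0$ or $|a|+|b|\to\infty$. Hence there is exactly one minimizer. Conditions (\ref{kkt}) say that no admissible directional derivative is negative, which by convexity characterizes it.

(2) The function $M(a,b)=\int Q'd\omega_{a,b}=2(\alpha-\gamma)$ is strictly increasing in each variable. By (\ref{ag}), the value of $\ell\alpha$ at the pair $(a,a+\ell)$ is
$$A(a,\ell)=1+\frac1{2\pi}\int_0^\ell Q'(a+t)\sqrt{\frac{\ell-t}t}\,dt.$$
This is strictly increasing in $a$, and $\partial_\ell A=\frac14M(a,a+\ell)$.

Let $(a,b)$ be the minimizing pair of $]-\infty,\tau]$, and suppose that $a>a_0$. Since $\alpha=0$, we have $M(a,b)\leq0=M(a_0,b_0)$. Hence $b<b_0$, and $\ell<\ell_0:=b_0-a_0$. The function $A(a_0,\cdot)$ is nonincreasing on $]0,\ell_0]$, because $M(a_0,\cdot)\leq0$ on $]a_0,b_0]$. Therefore
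$$0=A(a,\ell)>A(a_0,\ell)\geq A(a_0,\ell_0)=0,$$
a contradiction. \eop

\end{document}
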